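# A SHORT PROOF FOR TWO REGIONS OF STABILITY IN INPUT OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Summary.** Huang and Zlobec showed that, for a convex model whose optimal set at $\theta^*$ is nonempty and bounded, a set $Z(\theta^*)$ is a region of stability. So is a larger set $R_4(\theta^*)$, if the feasible set has interior points and the mapping $F^=$ is lower semicontinuous. We obtain both theorems, under their original assumptions, from a single inclusion. The proof is direct and self-contained, and it does not use relative interiors.

**Keywords:** Region of stability, convex model, point-to-set mapping, lower semicontinuity, optimal value.

## 1. INTRODUCTION

This note deals with the *convex model*

$$(P,\theta)\qquad \operatorname*{Min}_{(x)}\ f^0(x,\theta)\quad\text{s.t.}\quad f^i(x,\theta)\le 0,\quad i\in\mathscr P=\{1,\dots,m\}.$$

The input $\theta$ ranges over a convex set $I\subset R^p$. Each of the functions $f^0,\dots,f^m\colon R^n\times R^p\to R$ is jointly continuous, and convex in $x$. We write $F(\theta)$ for the feasible set, $\tilde F(\theta)$ for the set of optimal solutions and $\tilde f(\theta)$ for the optimal value.

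An input $\theta^*\in I$ is fixed throughout. The objective function is *realistic* if $\tilde F(\theta^*)$ is nonempty and bounded.

1.1. **Definition** [4, 11]. *Let $f^0$ be realistic and let $\theta^*\in S\subset I$. Then $S$ is a region of stability at $\theta^*$ if*

(i) *$\tilde F(\theta)\ne\emptyset$ for all $\theta\in S$ sufficiently close to $\theta^*$, and*

(ii) *$\tilde f(\theta)\to\tilde f(\theta^*)$ as $\theta\to\theta^*$ in $S$.* ■

A point-to-set mapping $\Gamma$ is *lower semicontinuous* at $\theta^*$ relative to $S$ if every open set that meets $\Gamma(\theta^*)$ also meets $\Gamma(\theta)$ for all $\theta\in S$ sufficiently close to $\theta^*$. In [4] the mapping $F$ is required to have this property on a region of stability, so we prove it along with (i) and (ii).

The constraints are classified by the index sets

$$\mathscr P^=(\theta)=\{i\in\mathscr P: f^i(x,\theta)=0\ \text{ for all } x\in F(\theta)\},\qquad \mathscr P^<(\theta)=\mathscr P\setminus\mathscr P^=(\theta).$$

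The first of them determines a set containing $F(\theta)$, namely

$$F^=(\theta)=\{x\in R^n: f^i(x,\theta)=0,\ i\in\mathscr P^=(\theta)\}.$$

The two regions to be studied are

$$R_4(\theta^*)=\{\theta\in I: f^i(x,\theta)\le0\ \text{ for all } x\in F(\theta^*),\ i\in\mathscr P^=(\theta^*)\setminus\mathscr P^=(\theta)\},$$

$$Z(\theta^*)=\{\theta\in R_4(\theta^*): F(\theta^*)\subset F^=(\theta)\}.$$

Both contain $\theta^*$. Their stability, with two extra assumptions in the case of $R_4(\theta^*)$, is the main result of Huang and Zlobec [4, Theorems 2.1 and 2.4]. The later sections of [4], on optimality conditions, multipliers and marginal values, are not treated here.

Earlier regions of stability appear in [7, 9, 11], and lower semicontinuity for systems of convex inequalities is studied in [1, 3, 5]. Conditions equivalent to stability were later given by Trujillo-Cortez and Zlobec [8]. (See also the monograph [10].)

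Section 2 proves the two theorems together. The classical passage from lower semicontinuity of $F$ to (i) and (ii), which is quoted in [4], is proved in Section 3. Section 4 compares the argument with the original ones.

## 2. THE TWO REGIONS OF STABILITY

Case (a) below is Theorem 2.1 of [4], and case (b) is Theorem 2.4 of [4].

2.1. **Theorem** (Huang and Zlobec). *Let $(P,\theta)$ be a convex model with $F(\theta^*)\neq\emptyset$. Suppose that either*

(a) *$S=Z(\theta^*)$, or*

(b) *$S=R_4(\theta^*)$, the set $F(\theta^*)$ has an interior point, and $F^=$ is lower semicontinuous at $\theta^*$ relative to $S$.*

*Then $F$ is lower semicontinuous at $\theta^*$ relative to $S$, and $S$ is a region of stability at $\theta^*$ whenever $f^0$ is realistic.*

Proof. Let $A$ be an open set that meets $F(\theta^*)$. In case (b) the interior of the convex set $F(\theta^*)$ is dense in it, so we may shrink $A$ and assume that $A\subset F(\theta^*)$.

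Take $x\in A\cap F(\theta^*)$ and, for each $j\in\mathscr P^<(\theta^*)$, a point $y^j\in F(\theta^*)$ with $f^j(y^j,\theta^*)<0$. For a small $t>0$, the point

$$\hat x=x+t\sum_{j\in\mathscr P^<(\theta^*)}(y^j-x)$$

lies in $A$ and is a convex combination of the feasible points $x$ and $y^j$. Hence $\hat x\in F(\theta^*)$, and $f^i(\hat x,\theta^*)\le t f^i(y^i,\theta^*)<0$ for $i\in\mathscr P^<(\theta^*)$. By continuity these finitely many functions stay negative on $B\times N$, where $B\subset A$ is an open ball about $\hat x$ and $N$ is a neighbourhood of $\theta^*$. Then

$$B\cap F(\theta^*)\cap F^=(\theta)\ \subset\ A\cap F(\theta)\qquad\text{for all }\theta\in N\cap R_4(\theta^*).\tag{2.1}$$

Indeed, membership in the three sets on the left ensures the constraints of $(P,\theta)$ with indices in

$$\mathscr P^<(\theta^*),\qquad \mathscr P^=(\theta^*)\setminus\mathscr P^=(\theta),\qquad \mathscr P^=(\theta),$$

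respectively, and these index sets cover $\mathscr P$.

For $\theta\in S$ close to $\theta^*$, the left-hand side of (2.1) is nonempty. In case (a) it contains $\hat x$. In case (b) it equals $B\cap F^=(\theta)$, which is nonempty because $\hat x\in B\cap F^=(\theta^*)$ and $F^=$ is lower semicontinuous.

Thus $F$ is lower semicontinuous at $\theta^*$ relative to $S$, and Lemma 3.1 below gives (i) and (ii). ■

The inclusion (2.1) depends on neither (a) nor (b). These assumptions only keep its left-hand side nonempty, so they are two instances of one condition.

2.2. **Corollary.** *Let $(P,\theta)$ be a convex model with $F(\theta^*)\ne\emptyset$, and let $\theta^*\in S\subset R_4(\theta^*)$. If the mapping*

$$G(\theta)=F(\theta^*)\cap F^=(\theta)$$

*is lower semicontinuous at $\theta^*$ relative to $S$, then the conclusions of Theorem 2.1 hold for $S$.*

Proof. Given an open set $A$ that meets $F(\theta^*)$, construct $\hat x$, $B$ and $N$ as above. The left-hand side of (2.1) is $B\cap G(\theta)$. Since $\hat x\in B\cap G(\theta^*)$, it is nonempty for $\theta\in S$ close to $\theta^*$. So $F$ is lower semicontinuous, and Lemma 3.1 applies. ■

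The corollary covers models for which the two cases of the theorem give no information.

2.3. Example. Let $n=2$, $I=[0,1]$, $\theta^*=0$ and

$$f^1=|x_2|,\qquad f^2=\max\{0,\theta-x_1\},\qquad f^3=x_1-2 .$$

For every $\theta\in I$ we have

$$F(\theta)=[\theta,2]\times\{0\},\qquad \mathscr P^=(\theta)=\{1,2\},\qquad F^=(\theta)=[\theta,\infty)\times\{0\}.$$

Hence $Z(\theta^*)=\{0\}$, and $F(\theta^*)$ has no interior points. However, $R_4(\theta^*)=I$ and $G(\theta)=[\theta,2]\times\{0\}$ is lower semicontinuous, so Corollary 2.2 applies with $S=I$. ■

## 3. CONTINUITY OF THE OPTIMAL VALUE

The following fact is known, and the level-set argument for it is standard. (See [1, 3, 9, 11].) Its proof does not use Section 2.

3.1. **Lemma.** *Let $(P,\theta)$ be a convex model with a realistic objective function, and let $\theta^*\in S\subset I$. If $F$ is lower semicontinuous at $\theta^*$ relative to $S$, then conditions* (i) *and* (ii) *of Definition 1.1 hold.*

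Proof. It suffices to show, for every sequence $\theta^k\to\theta^*$ in $S$, that $\tilde F(\theta^k)\ne\emptyset$ for large $k$ and that $\tilde f(\theta^k)\to\tilde f(\theta^*)$.

Fix $x^*\in\tilde F(\theta^*)$. Lower semicontinuity provides, for large $k$, points $z^k\in F(\theta^k)$ with $z^k\to x^*$. The sets

$$C_k=\{x\in F(\theta^k): f^0(x,\theta^k)\le f^0(z^k,\theta^k)\}$$

are closed and convex. Passing to the limit in the inequalities that define them, we see that

$$x^k\in C_k\ \text{ and }\ x^k\to\bar x\ \text{ along a subsequence}\quad\Longrightarrow\quad\bar x\in\tilde F(\theta^*).\tag{3.1}$$

Let $D$ be an open ball containing $\tilde F(\theta^*)$. Its boundary is compact, so by (3.1) it meets only finitely many $C_k$. For large $k$ the convex set $C_k$ therefore contains $z^k\in D$ and misses the boundary of $D$. Hence $C_k\subset D$, and $C_k$ is compact.

A minimizer $x^k$ of $f^0(\cdot,\theta^k)$ on $C_k$ thus exists, and it belongs to $\tilde F(\theta^k)$ by the definition of $C_k$. The sequence $x^k$ is bounded, and by (3.1) all its limit points lie in $\tilde F(\theta^*)$. Consequently $\tilde f(\theta^k)=f^0(x^k,\theta^k)\to\tilde f(\theta^*)$. ■

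## 4. COMPARISON OF THE PROOFS

The closest earlier proofs, and the simplest known to us, are those of [4]. We have not compared ours with the full texts of [8] and [10].

The division of the constraints into three groups is taken from [4]. Averaging feasible points to make several inequalities strict is a standard device (see, e.g., [2]). So is intersecting a lower semicontinuous mapping with an open set (see [1, 6]). What this note adds is the use of $F(\theta^*)\cap F^=(\theta)$ to treat both regions through (2.1). The original proofs are already short, and the saving is greater for (b) than for (a). There are three differences.

*One argument replaces two.* In [4] each theorem has its own proof by contradiction, along a sequence of inputs. Here both are read off from (2.1), and case (b) needs only the initial shrinking of $A$ and the definition of lower semicontinuity.

*The exclusion step disappears.* The original proof of (b) shows, by a second contradiction, that one point lies outside the sets $F^=(\theta^k)$. It then passes to a ball that misses all these sets [4, (2.8)]. This requires a radius independent of $k$, which is left to the reader. The present proof has no such step.

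*Relative interiors are not needed.* The original proof of (a) uses two facts without proof: a relative interior point can be chosen in $A\cap F(\theta^*)$, and every constraint in $\mathscr P^<(\theta^*)$ is strict there. The formula for $\hat x$ replaces both. The first fact depends on finite dimension; it fails, for instance, for the non-negative cone of $\ell^2$. By contrast, our proof that $F$ is lower semicontinuous holds word for word when $x$ ranges over a normed space. Finite dimension enters only through compactness in Lemma 3.1.
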